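# Superimposed Coded and Uncoded Transmissions with a Prescribed Vector Quantizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bross, Lapidoth and Tinguely showed that a Gaussian source can be sent over a bandwidth-matched Gaussian channel with asymptotically optimal distortion $D^*$ by transmitting a linear combination of the source and its quantization with a random spherical codebook. We show that every rate-distortion-achieving sequence of quantizers, of limiting rate below capacity, can replace that codebook. At any blocklength, a quantizer with redundancy $0<\delta\le10^{-3}$ nats per sample and distortion at least $(1+8\delta^{1/3})D^*$ yields end-to-end distortion at most $(1+12\delta^{1/3})D^*$. In the worst case over quantizers, no decoder improves the exponent $1/3$, provided the two coefficients are nonnegative and that of the codeword is bounded away from zero. Finally, for nearest-neighbor quantizers whose error is asymptotically orthogonal to their output, we give a necessary and sufficient condition for optimality with the original limiting coefficients.

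## I. Introduction

When each sample of a memoryless Gaussian source is allotted one use of an additive white Gaussian noise channel, the least mean squared error can be reached by separate source and channel coding [1] or by mere scaling [2]. Bross, Lapidoth and Tinguely [3] joined these two solutions by a continuum of optimal schemes, each sending a linear combination of the source sequence and its quantized version. Their codebook is drawn at random, so that it serves both as a quantizer and as a channel code. Here we show that only the first property is needed. We bound the loss at every blocklength in terms of the quantizer's rate and distortion alone, and we prove that the bound has the best possible order. We also determine, under a nearest-neighbor and an orthogonality assumption, exactly which quantizers make the scheme optimal.

The idea of [3] has been extended to side information [4], to multiple access [5], and to general hybrid coding [6], always with random codebooks. Kochman and Zamir [7] give a finite-dimensional bound for a related modulo-lattice scheme. It involves the lattice's error probability and yields optimality for lattices that are simultaneously good for source and channel coding. One can also protect a quantizer's index by a separate channel code, as in [8], but the transmitted signal is then no longer a combination of the source and its quantization. All these arguments identify the codeword. For some of the quantizers we allow, no receiver can do so.

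We use several existing ideas. The error of a good quantizer is close in normalized relative entropy to test-channel noise; see [9] for lattices and [10] for discrete sources. Transportation distances are used in [11], [12] to compare compression with noise. Our Lemma 1(c) is an estimate of the kind found in [13], and Lemma 2 is a variant of the Lipschitz property of resolvents of monotone maps [14]. To our knowledge, the three theorems below are new.

## II. Some Definitions

Logarithms are natural, $|\cdot|$ is the Euclidean norm on $\mathbb R^n$, and $\gamma_t$ is the law $\mathcal N(0,tI_n)$, with density $\varphi_t$. For random vectors we write
$$\langle A,B\rangle=\tfrac1n\mathsf E[A\cdot B],\qquad \|A\|^2=\langle A,A\rangle .$$
For sequences indexed by $n$, the notation $A\simeq B$ means $\|A-B\|\to0$.

The source is $S\sim\gamma_{\sigma^2}$. The channel output is $Y=X+Z$, where $Z\sim\gamma_N$ is independent of everything at the transmitter and $\|X\|^2\le P$, with $P,N>0$. A reconstruction $\hat S(Y)$ has distortion
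$$d=\|S-\hat S\|^2\ \ge\ D^*=\frac{\sigma^2N}{P+N}.$$
A sequence of schemes is *asymptotically optimal* if it meets the power constraint and $d\to D^*$. By rescaling the source and the channel, we assume without loss of generality that
$$\sigma^2=P+N=1 .$$
Then $D^*=N$, and the capacity is $C=\frac12\log(1/N)$.

A *quantizer* consists of a countable codebook $\mathcal C\subset\mathbb R^n$, lengths $\ell(u)$ with $\sum_{u\in\mathcal C}e^{-\ell(u)}\le1$, and an arbitrary, possibly randomized, rule that produces $U\in\mathcal C$ from $S$. It has *fixed rate* if $\mathcal C$ is finite and $\ell\equiv\log|\mathcal C|$. Its error, distortion, rate and redundancy are
$$Q=S-U,\qquad \Delta=\|Q\|^2,\qquad R=\tfrac1n\mathsf E\,\ell(U),\qquad \delta=R-\tfrac12\log\tfrac1\Delta\ge0 .$$
We assume that $R$ and $\Delta$ are finite.

For $0<\rho<C$ put
$$\Delta_\rho=e^{-2\rho},\qquad \alpha=\sqrt{1-N/\Delta_\rho},\qquad\beta=1-\alpha .$$
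Up to vanishing adjustments, the scheme of [3] is
$$X=\alpha S+\beta U,\qquad \hat S=\alpha Y+\beta\hat U, \tag{1}$$
where $\hat U$ is the codeword nearest to $Y$. We can now state our results.

**Theorem 1.** *Consider any blocklength, any quantizer with $\delta<1/2$, and any $0<\eta\le1/2$ such that*
$$D_0:=\frac{D^*}{(1-\eta)(1-\sqrt{2\delta})}\le\Delta .$$
*The scheme of Section III, which transmits a linear combination of $S$ and $U$, meets the power constraint and has*
$$d\le D_0\left(1+\frac{16\delta}{\eta}+\frac{32\delta}{\eta^2}\right). \tag{2}$$
*In particular, if $0<\delta\le10^{-3}$ and $\Delta\ge(1+8\delta^{1/3})D^*$, then $\eta=4\delta^{1/3}$ gives*
$$d\le\left(1+12\,\delta^{1/3}\right)D^* . \tag{3}$$

Thus *every* sequence of quantizers with $R_n\to\rho\in(0,C)$ and $\Delta_n\to\Delta_\rho$ yields asymptotically optimal schemes: take $\eta_n\to0$ with $\delta_n/\eta_n^2\to0$. The coefficients then tend to those in (1). The next theorem includes a converse.

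**Theorem 2.** *Let $0<\rho<C$. Consider deterministic nearest-neighbor quantizers, with finite codebooks of unrestricted size, such that $\|Q\|^2\to\Delta_\rho$ and $\langle U,Q\rangle\to0$. The following are equivalent.*

*(i) For some $(\alpha_n,\beta_n)\to(\alpha,\beta)$, the encoders $\alpha_nS+\beta_nU$ are asymptotically optimal with the decoder in (1).*

*(ii) For some $(\alpha_n,\beta_n)\to(\alpha,\beta)$, these encoders are asymptotically optimal with some decoders.*

*(iii) There are fixed-rate quantizers, with rates tending to $\rho$, whose outputs $V$ satisfy $V\simeq U$.*

The orthogonality assumption holds, for example, whenever the codewords are the centroids of their cells. Note that (iii) does not involve the channel.

**Theorem 3.** *Let $0<\rho<C$ and $\beta_0>0$. There are $c,\delta_0>0$ such that, for every $\delta\in(0,\delta_0)$, some sequence of fixed-rate nearest-neighbor quantizers with $\Delta_n\to\Delta_\rho$ and $\delta_n\to\delta$ has the following property. For all encoders $\alpha_nS+\beta_nU$ that meet the power constraint with $\alpha_n\ge0$ and $\beta_n\ge\beta_0$, and for all decoders,*
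$$\liminf_{n\to\infty}d\ \ge\ D^*+c\,\delta^{1/3}.$$

Some lower bound on $\beta_n$ is necessary, because $\beta_n=0$ permits uncoded transmission.

We use the Gaussian rate-distortion theorem and two published inequalities.

- *Talagrand's inequality* [15]: every law $\mu$ on $\mathbb R^n$ satisfies $W_2^2(\mu,\gamma_t)\le2t\,D(\mu\|\gamma_t)$. Here $W_2^2$ is the least value of $\mathsf E|A-G|^2$ over couplings of $A\sim\mu$ and $G\sim\gamma_t$.
- *The conditional entropy power inequality* [16, Ch. 2]: if $Z\sim\gamma_t$ is independent of $(A,V)$, then $e^{2h(A+Z|V)/n}\ge e^{2h(A|V)/n}+2\pi et$.

## III. The Proposed Scheme

In this section we prove Theorem 1. The idea is that the channel output can be coupled to lie close to a point on the segment between $S$ and $U$. Near such a point, a distance decoder returns a codeword close to $U$, though perhaps not $U$ itself. Under squared error this suffices.

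### A. The quantizer

Let $K_t(A|V)$ denote the average over $V$ of $D(P_{A|V}\|\gamma_t)$. For square-integrable $V$, expanding the Gaussian density gives
$$K_t(S-V|V)=I(S;V)-\frac n2\log\frac1t+\frac n2\left(\frac{\|S-V\|^2}{t}-1\right). \tag{4}$$
Since $I(S;U)\le H(U)\le nR$, every quantizer satisfies
$$K_\Delta(Q|U)\le n\delta . \tag{5}$$

**Lemma 1.** *Suppose $K_\Delta(A|V)\le n\delta$.*

*(a) There is $G\sim\gamma_\Delta$, independent of $V$, with $\|A-G\|^2\le2\Delta\delta$. Hence $\|\mathsf E[A|V]\|^2\le2\Delta\delta$.*

*(b) Let $b\in\mathbb R$ and $t>0$, and let $Z'\sim\gamma_t$ be independent of $(A,V)$. Put*
$$W=bA+Z',\qquad \kappa=\frac{b\Delta}{b^2\Delta+t},\qquad \nu=\frac{t\Delta}{b^2\Delta+t},\qquad T=A-\kappa W .$$
*Then $K_\nu(T|V,W)\le n\delta$ and $\|\mathsf E[T|V,W]\|^2\le2\nu\delta$. If $\|A\|^2=\Delta$, then $\|T\|^2=\nu$.*

*(c) For $0\le c<1$ there is $F$ with $\|F-A\|^2\le2(1-c)\Delta\delta$ such that $(V,F)$ has the law of $(V,cA+Z'')$, where $Z''\sim\gamma_{(1-c^2)\Delta}$ is independent of $(A,V)$.*

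*Proof.* (a) Apply Talagrand's inequality given $V$, choosing the optimal couplings measurably. The second claim follows from $\mathsf E[A|V]=\mathsf E[A-G|V]$.

(b) The linear bijection $(A,Z')\mapsto(W,T)$ preserves relative entropy and carries $\gamma_\Delta\otimes\gamma_t$ to $\gamma_{b^2\Delta+t}\otimes\gamma_\nu$. The chain rule therefore gives
$$K_\Delta(A|V)=K_{b^2\Delta+t}(W|V)+K_\nu(T|V,W).$$
This proves the first claim, and (a) gives the second. For the last, $\|T\|^2=(1-\kappa b)^2\Delta+\kappa^2t=\nu$.

(c) Use (b) with $b=\sqrt c$ and $t=(1-c)\Delta$, so that $\kappa=\sqrt c$ and $\nu=(1-c)\Delta$. By (a) there is $G\sim\gamma_\nu$, independent of $(V,W)$, with $\|T-G\|^2\le2\nu\delta$. Put $F=\sqrt c\,W+G$, so that $F-A=G-T$. The law of $(V,F)$ is unchanged if $G$ is replaced by a copy independent of $(V,A,Z')$. It is thus the required law, since $ct+\nu=(1-c^2)\Delta$. ∎

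The next lemma is deterministic. Let $w:\mathcal C\to[0,\infty)$ have finite sublevel sets, and define
$$M(s)=\min_{v\in\mathcal C}\{|s-v|^2+w(v)\},\qquad \xi(s,u)=|s-u|^2+w(u)-M(s)\ge0 .$$

**Lemma 2.** *Let $u\in\mathcal C$, $0<\lambda<1$ and $y=u+\lambda(s-u)+r$. If $\hat u$ minimizes $|y-v|^2+\lambda w(v)$ over $v\in\mathcal C$, then*
$$|\hat u-u|^2\le\frac{4|r|^2}{(1-\lambda)^2}+\frac{2\,\xi(s,u)}{1-\lambda}.$$

*Proof.* Put $h=\hat u-u$ and $\omega=w(\hat u)-w(u)$. The definitions of $\hat u$ and $\xi$ give
$$|h|^2-2\lambda(s-u)\cdot h-2r\cdot h+\lambda\omega\le0,$$
$$|h|^2-2(s-u)\cdot h+\omega\ge-\xi .$$
Subtracting $\lambda$ times the second inequality from the first yields $(1-\lambda)|h|^2\le2r\cdot h+\lambda\xi$. Now use $2r\cdot h\le\frac{1-\lambda}2|h|^2+\frac2{1-\lambda}|r|^2$. ∎

In this section we take $w=2\Delta\ell$, and we claim that
$$\mathsf E\,\xi(S,U)\le2n\Delta\delta . \tag{6}$$
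Indeed, $q(s)=\sum_ve^{-\ell(v)}\varphi_\Delta(s-v)$ integrates to at most one. By Gibbs' inequality, and by keeping only the largest term of $q$,
$$\frac n2\log(2\pi e)\le\mathsf E[-\log q(S)]\le\frac{\mathsf EM(S)}{2\Delta}+\frac n2\log(2\pi\Delta).$$
Thus $\mathsf EM(S)\ge n\Delta(1+\log(1/\Delta))$. Since $\mathsf E[|Q|^2+w(U)]=n\Delta(1+2R)$, this proves (6).

### B. The encoder

Put $\theta=D_0/\Delta\in(0,1]$ and
$$g=\sqrt{1-\sqrt{2\delta}},\qquad b=\sqrt{1-\theta},\qquad\lambda=\sqrt{1-\eta\theta},$$
so that $0\le b<\lambda<1$. The transmitted sequence is
$$X=g\bigl(bS+(1-b)U\bigr)=g(U+bQ).$$

To check its power, let $p=\|U\|^2+\Delta$, so that $1=p+2\langle U,Q\rangle$. By (5) and Lemma 1(a),
$$|p-1|=2|\langle U,Q\rangle|\le2\|U\|\sqrt{2\Delta\delta}\le p\sqrt{2\delta}. \tag{7}$$
Hence $p\le g^{-2}$, and
$$\|X\|^2=g^2\bigl((1-b)p+b-D_0\bigr)\le1-g^2D_0\le1-N=P .$$

### C. The first decoding phase

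The receiver forms
$$Y/g=U+W,\qquad W=bQ+Z/g .$$
It chooses $\hat U$ to minimize $|Y/g-v|^2+2\lambda\Delta\ell(v)$ over $v\in\mathcal C$, with a fixed rule for ties. For a fixed-rate quantizer this is nearest-neighbor decoding.

The noise $Z/g$ has variance $t=(1-\eta)D_0=(\lambda^2-b^2)\Delta$. Apply Lemma 1(c) to $(A,V)=(Q,U)$ with $c=b/\lambda$. Then $(U,\lambda F)$ has the law of $(U,W)$. Because $\|\hat U-U\|$ depends only on this law, we may compute it with the decoder's input replaced by
$$U+\lambda F=U+\lambda(S-U)+r,\qquad r=\lambda(F-Q).$$
Here $\|r\|^2\le2(\lambda-b)\Delta\delta$. Lemma 2 and (6) give
$$\|\hat U-U\|^2\le\frac{8(\lambda-b)\Delta\delta}{(1-\lambda)^2}+\frac{4\Delta\delta}{1-\lambda}\le\frac{8(1-b)\Delta\delta}{(1-\lambda)^2}\le\frac{32D_0\delta}{\eta^2\theta^2}. \tag{8}$$
The last step uses $1-b\le\theta$ and $1-\lambda\ge\eta\theta/2$.

### D. The second decoding phase

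The reconstruction is
$$\hat S=\hat U+\kappa\,(Y/g-\hat U),\qquad\kappa=b/\lambda^2 .$$
This $\kappa$ is that of Lemma 1(b). With $T=Q-\kappa W$ we have
$$S-\hat S=T+(1-\kappa)(U-\hat U),\qquad\|T\|^2=\nu=t/\lambda^2\le D_0 .$$

Since $b\le1-\theta/2\le\lambda^2$, we have $b\le\kappa\le1$, and so $0\le1-\kappa\le\theta$. By (8), the term $(1-\kappa)(U-\hat U)$ has squared norm at most $32D_0\delta/\eta^2$. It is a function of $(U,W)$, so in the cross term we may replace $T$ by $\mathsf E[T|U,W]$. Lemma 1(b) then gives
$$d\le D_0+2\sqrt{2D_0\delta}\,\frac{\sqrt{32D_0\delta}}{\eta}+\frac{32D_0\delta}{\eta^2},$$
which is (2).

For (3), put $x=\delta^{1/3}\le0.1$ and $\eta=4x$. Then
$$\frac{D_0}{D^*}=f(x):=\frac1{(1-4x)(1-\sqrt2\,x^{3/2})},\qquad\frac d{D^*}\le f(x)(1+2x+4x^2).$$
Both right-hand sides are products of positive increasing convex functions on $[0,0.1]$, and hence are convex. Both equal $1$ at $x=0$. At $x=0.1$ they are below $1.75$ and $2.17$, respectively. They are therefore at most $1+8x$ and $1+12x$. This proves Theorem 1. ∎

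Exact recovery of $U$ cannot replace (8). To see this, quantize $\lfloor\sqrt n\rfloor$ samples by their signs and the others by a good rate-$\rho$ quantizer. The redundancy still vanishes. But the signs pass through independent scalar channels of bounded signal-to-noise ratio, so every receiver identifies $U$ with probability tending to zero.

## IV. The Limits of the Scheme

### A. Proof of Theorem 2

Write $\Delta=\Delta_\rho$, so that $\alpha^2\Delta+N=\Delta$ and $\|U\|^2\to1-\Delta$. We use Lemma 2 with $w=0$. Clearly (i) implies (ii).

**(iii) implies (i).** By (4) and Lemma 1(a), $S\simeq V+G$ for some $G\sim\gamma_\Delta$ independent of $V$. Take $Z$ independent of all these vectors. Fix $0<b<\alpha$ and send $X=U+bQ$. Its power tends to $1-(1-b^2)\Delta<P$.

Let $\lambda=\sqrt{b^2+N/\Delta}<1$ and $G'=(bG+Z)/\lambda$. Then $(V,G')$ has the law of $(V,G)$. We may therefore construct $(S',U')$ so that $(V,G',S',U')$ has the law of $(V,G,S,U)$. Thus $U'$ is a nearest codeword to $S'$, we have $U'\simeq V\simeq U$, and
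$$Y\simeq V+\lambda G'\simeq U'+\lambda(S'-U').$$
Lemma 2 gives $\hat U\simeq U'\simeq U$. The decoder in (1) therefore satisfies $S-\hat S\simeq(1-\alpha b)Q-\alpha Z$, so its distortion tends to $(1-\alpha b)^2\Delta+\alpha^2N$. This limit tends to $N$ as $b\uparrow\alpha$. Letting $b=b_n\uparrow\alpha$ sufficiently slowly proves (i).

**(ii) implies (iii).** We proceed in three steps.

*Step 1: $U$ is almost a nearest codeword to the channel output.* We have $\|Y\|^2\le1$ and
$$h(Y)=I(S;Y)+h(Z)\ge\frac n2\log(2\pi eN/d).$$
Hence $D(P_Y\|\gamma_1)\le\frac n2\log(d/N)=o(n)$. Put $Y_0=U+\alpha Q+Z\simeq Y$. By Talagrand's inequality, $W_2^2(P_{Y_0},P_S)=o(n)$. Distance to $\mathcal C$ is a 1-Lipschitz function, so
$$\tfrac1n\mathsf E\operatorname{dist}(Y_0,\mathcal C)^2=\tfrac1n\mathsf E\operatorname{dist}(S,\mathcal C)^2+o(1)\to\Delta .$$
Also $\|Y_0-U\|^2\to\alpha^2\Delta+N=\Delta$. Therefore $\mathsf E\,\xi(Y_0,U)=o(n)$.

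Let $Y_1=U+\lambda(Y_0-U)$, and let $U_1$ be its nearest codeword. Lemma 2, with $s=Y_0$ and $r=0$, shows that $\epsilon_n:=\|U_1-U\|\to0$ if $\lambda=\lambda_n\uparrow1$ slowly enough.

*Step 2: a perturbation of $U$ carries at most $n\rho+o(n)$ nats.* Choose positive $\tau_n\to0$ with $\epsilon_n/\tau_n\to0$. For large $n$ write
$$\lambda Z=(1-\lambda\alpha)Z_1+Z_2,$$
where $Z_1\sim\gamma_{\tau_n^2}$, $Z_2\sim\gamma_{t_n}$ and $S$ are independent, and $t_n\to N$. Put $V=U+Z_1\simeq U$ and $\rho_n=I(S;V)/n$. Then
$$Y_1=(1-\lambda\alpha)V+\lambda\alpha S+Z_2 .$$

We have $h(V)=n\rho_n+\frac n2\log(2\pi e\tau_n^2)$ and
$$h(V|Y_1)\le h(V-U_1)\le\frac n2\log\bigl(2\pi e(\tau_n+\epsilon_n)^2\bigr).$$
Thus $I(V;Y_1)\ge n\rho_n-o(n)$. On the other hand, $\|Y_1\|^2\to1$, and the conditional entropy power inequality gives
$$I(V;Y_1)=h(Y_1)-h(\lambda\alpha S+Z_2|V)\le-\frac n2\log\bigl(\lambda^2\alpha^2e^{-2\rho_n}+t_n\bigr)+o(n).$$
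Consequently $(1+o(1))e^{-2\rho_n}\ge\lambda^2\alpha^2e^{-2\rho_n}+t_n$. It follows that $\liminf e^{-2\rho_n}\ge N/(1-\alpha^2)=\Delta$, that is, $\limsup\rho_n\le\rho$.

*Step 3: covering.* By (4), $K_\Delta(S-V|V)=o(n)$. Lemma 1(a) gives $S-V\simeq G$ with $G\sim\gamma_\Delta$. The variable $L=\log[p(S|V)/\varphi_\Delta(S-V)]$ has $\mathsf EL=o(n)$ and $\mathsf Ee^{-L}\le1$, so $\mathsf E|L|=o(n)$. Hence the information density
$$\imath=\log\frac{p(S|V)}{\varphi_1(S)}=L+n\rho+\frac{|S|^2}2-\frac{|S-V|^2}{2\Delta}$$
satisfies $\imath/n\to\rho$ in probability. Choose $\zeta_n\to0$, with $n\zeta_n\to\infty$, such that the event
$$\mathcal A=\{\imath\le n(\rho+\zeta_n),\ |U-V|^2\le n\zeta_n\}$$
has probability tending to one.

Draw $\lceil e^{n(\rho+2\zeta_n)}\rceil$ points independently from $P_V$. Given $S$, a change of measure shows that each lies within $\sqrt{n\zeta_n}$ of $U$ with probability at least $e^{-n(\rho+\zeta_n)}\Pr(\mathcal A|S)$. The probability that none does is at most
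$$\mathsf E\exp\bigl(-e^{n\zeta_n}\Pr(\mathcal A|S)\bigr)\to0 .$$
Fix a draw that achieves this bound. Let the new quantizer output such a point when one exists, and the origin otherwise. Since $U\simeq S-G$ and $n^{-2}\mathsf E|S-G|^4$ is bounded, the Cauchy–Schwarz inequality shows that the exceptional event contributes $o(n)$ to the expected squared distance from $U$. This proves (iii). ∎

### B. Proof of Theorem 3

We first bound the distortion of every decoder when the quantizer is good.

**Lemma 3.** *Suppose $\delta_n\to0$ and $\Delta_n\to\Delta\in(0,1)$. Let $X=a_nU+b_nQ$, where $(a_n,b_n)\to(a,b)$ and $a>0$; no power constraint is imposed. Then all decoders satisfy*
$$\liminf d\ge m_0(\Delta):=\left(\frac1\Delta+\frac{b^2}N\right)^{-1}.$$
*If $(a^2-b^2)\Delta<N$, they also satisfy*
$$\liminf d\ge m_1(\Delta):=\frac{N+(a-b)^2\Delta(1-\Delta)}{N+a^2(1-\Delta)+b^2\Delta}.$$

*Proof.* Apply Lemma 1(b) with $W=b_nQ+Z$ and $T=Q-\kappa_nW$. Even a receiver that knows $(U,W)$ incurs distortion at least
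$$\|T\|^2-\|\mathsf E[T|U,W]\|^2\ge\nu_n(1-2\delta_n)\to m_0(\Delta).$$
Since $Y$ is a function of $(U,W)$, this proves the first bound. It also follows that $\mathsf E[T|Y]\simeq0$.

For the second bound we show that $\mathsf E[S|Y]$ is asymptotically linear. Choose $0<\tau<N/2$ such that $s:=N-2\tau-(a^2-b^2)\Delta>0$. Split $Z=Z_0+Z_1+Z_2$ into independent Gaussian parts of variances $N-2\tau$, $\tau$ and $\tau$.

By Lemma 1(a), $Q\simeq G$ for some $G\sim\gamma_\Delta$ independent of $U$; take the noise independent of $(S,U,G)$. Then $X+Z_0\simeq aU+bG+Z_0$. The latter vector has the law of $a(U+G)+Z'$, with independent $Z'\sim\gamma_s$. Since $U+G\simeq S$,
$$W_2^2(P_{X+Z_0},\gamma_{a^2+s})=o(n).$$
Convexity of relative entropy gives $D(\mu*\gamma_\tau\|\mu'*\gamma_\tau)\le W_2^2(\mu,\mu')/(2\tau)$. Hence $A=X+Z_0+Z_1$ satisfies $D(P_A\|\gamma_{a^2+s+\tau})=o(n)$.

Apply Lemma 1(b), with constant $V$, to $Y=A+Z_2$. It shows that $\mathsf E[Z_2|Y]\simeq c_1Y$ for a constant $c_1$. Because $\mathsf E[Z_2|X,Z]=(\tau/N)Z$, we obtain $\mathsf E[Z|Y]\simeq(Nc_1/\tau)Y$. Now
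$$Q=\frac{T+\kappa_nZ}{1-\kappa_nb_n},\qquad U=\frac{Y-Z-b_nQ}{a_n},$$
and both denominators have positive limits. Therefore $\mathsf E[S|Y]\simeq c_2Y$ for a constant $c_2$, which implies
$$d\ge1-\frac{\langle S,Y\rangle^2}{\|Y\|^2}-o(1).$$
By (7), $\langle U,Q\rangle\to0$, and so the right-hand side tends to $m_1(\Delta)$. ∎

We now build a quantizer that is slightly too fine on a small fraction of the samples. The encoder must then either lose the codeword on that fraction or give up some analog power on all samples.

Let $\Delta=\Delta_\rho$ and, for small $\varepsilon>0$, put
$$\Delta'=(1-\varepsilon+\varepsilon^2)\Delta,\qquad\Delta''=(1+\varepsilon^2)\Delta<1 .$$
Quantize the first $\lfloor\varepsilon n\rfloor$ samples and the remaining samples separately. Use fixed-rate nearest-neighbor quantizers with vanishing redundancies and with limiting distortions $\Delta'$ and $\Delta''$, respectively. Their product is a fixed-rate nearest-neighbor quantizer. Its limiting distortion is $\varepsilon\Delta'+(1-\varepsilon)\Delta''=\Delta$, and its limiting redundancy is
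$$\delta=-\frac\varepsilon2\log(1-\varepsilon+\varepsilon^2)-\frac{1-\varepsilon}2\log(1+\varepsilon^2)=\frac{\varepsilon^3}4+O(\varepsilon^4). \tag{9}$$
By continuity, every sufficiently small $\delta>0$ arises in this way.

Write the encoder as $a_nU+b_nQ$, with $a_n=\alpha_n+\beta_n$ and $b_n=\alpha_n$. Applying (7) to each block gives $\langle U,Q\rangle\to0$, so the power constraint bounds $(a_n,b_n)$. Pass to a subsequence along which $d$ tends to its lower limit $d_\infty$ and $(a_n,b_n)\to(a,b)$. Then $b\ge0$ and $a-b\ge\beta_0$. With $x=(a^2-b^2)/N$, the power constraint becomes
$$b^2+Nx(1-\Delta)\le1-N .$$

For $z\in\{\Delta',\Delta''\}$, this constraint and the inequality $1/y\ge2N-N^2y$, valid for $y>0$, give
$$m_0(z)\ge N+N^2\left[(1-\Delta)\Bigl(x-\frac1\Delta\Bigr)+\frac1\Delta-\frac1z\right]. \tag{10}$$
The denominator of $m_1(z)$ is at most $1+O(\varepsilon)$, so
$$m_1(z)\ge N+\beta_0^2\Delta(1-\Delta)-O(\varepsilon). \tag{11}$$
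The implied constants depend only on $N$, $\rho$ and $\beta_0$.

The two blocks, together with their channel outputs, are independent. Their minimum mean squared errors therefore add, and Lemma 3 applies to each. There are three cases.

1. If $x\ge1/\Delta'$, use (10) on both blocks:
$$d_\infty\ge N+N^2\,\frac{1-\Delta}{\Delta}\,\varepsilon-O(\varepsilon^2).$$
2. If $1/\Delta''\le x<1/\Delta'$, use (11) on the first block. On the second, (10) gives $m_0(\Delta'')\ge N$. Hence
$$d_\infty\ge N+\beta_0^2\Delta(1-\Delta)\,\varepsilon-O(\varepsilon^2).$$
3. If $x<1/\Delta''$, use (11) on both blocks:
$$d_\infty\ge N+\beta_0^2\Delta(1-\Delta)-O(\varepsilon).$$

In every case $d_\infty\ge D^*+c'\varepsilon$ for some $c'>0$ and all small $\varepsilon$. Together with (9), this proves Theorem 3. ∎

## V. Conclusion

The superposition of coded and uncoded transmission is asymptotically optimal with every rate-distortion-achieving sequence of quantizers of limiting rate below capacity, even when the codeword cannot be identified. Among nearest-neighbor quantizers with asymptotically orthogonal error, only these quantizers and their vanishing perturbations are optimal with the limiting coefficients of [3]. A small redundancy $\delta$ costs order $\delta^{1/3}$ in the worst case. Particular quantizers may do better, and we have not determined the best constant in (3).
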